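\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title{Sharp uniqueness classes for the Hamilton-Jacobi-Bellman equation of a fully coupled forward-backward control system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. This paper determines the growth conditions under which the Hamilton-Jacobi-Bellman (HJB) equation of a controlled fully coupled forward-backward stochastic differential equation has only one viscosity solution. The coefficients are Lipschitz, and $L_3$ denotes the Lipschitz constant of the diffusion $\sigma$ in $z$. We assume that there is a solution whose Lipschitz constant in $x$ is less than $1/L_3$. By a theorem of Hu, Ji and Xue, the value function is such a solution when the coupling is weak. We give an integral test which is necessary and sufficient for a growth class to be a uniqueness class for all these equations. On the logarithmic scale, the critical growth is $|x|\log|x|$ when $\sigma$ is independent of $y$ and $z$, $|x|\sqrt{\log|x|}$ when $\sigma$ is independent of $z$, and $|x|/L_3-c|x|/\sqrt{\log|x|}$ when $L_3>0$. Beyond each threshold we construct a weakly coupled system whose HJB equation has a classical solution other than the value function. The first example is autonomous and shows that polynomial growth does not ensure uniqueness. The other two have time-dependent coefficients. The third also satisfies the monotonicity conditions, and its second solution has slope less than $1/L_3$ at every point.

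\section{Introduction}

Dynamic programming turns a stochastic control problem into an HJB equation. On the whole space, this equation identifies the value function only together with a restriction on growth at infinity. For the heat equation the exact restriction was found by T\"acklind \cite{Ta}: if $h$ is positive and nondecreasing, the bound $\exp(|x|h(|x|))$ defines a uniqueness class if and only if $\int^\infty dr/h(r)=\infty$.

We look for the corresponding restriction for the equation
\begin{equation}\label{hjb}
\left\{\begin{array}{l}
\partial_tW+\inf\limits_{u\in U}H(t,x,W,DW,D^2W,u)=0,\\
W(T,x)=\phi(x),
\end{array}\right.
\end{equation}
in which $H$ is defined through an algebraic equation for $V=V(t,x,v,p,u)$:
\begin{equation}\label{ham}
\begin{array}{l}
H(t,x,v,p,A,u)=\frac12\mathrm{tr}[\sigma\sigma^\intercal(t,x,v,V,u)A]+p^\intercal b(t,x,v,V,u)+g(t,x,v,V,u),\\[2pt]
V=p^\intercal\sigma(t,x,v,V,u).
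\end{array}
\end{equation}
It is the equation for the value function $W(t,x)=\operatorname{ess\,inf}_uY_t$ of the controlled fully coupled forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{fbsde}
\left\{\begin{array}{l}
dX_s=b(s,X_s,Y_s,Z_s,u_s)ds+\sigma(s,X_s,Y_s,Z_s,u_s)dB_s,\\
dY_s=-g(s,X_s,Y_s,Z_s,u_s)ds+Z_sdB_s,\\
X_t=x,\quad Y_T=\phi(X_T).
\end{array}\right.
\end{equation}
Here $B$ is a $d$-dimensional Brownian motion and $u$ ranges over the adapted $U$-valued processes. The algebraic equation goes back to the four step scheme of Ma, Protter and Yong \cite{MPY}.

If $b$ and $\sigma$ do not involve $(y,z)$, the value function is a viscosity solution by Peng \cite{Pe}. The method of Barles, Buckdahn and Pardoux \cite{BBP} then gives uniqueness among functions growing like $\exp(A\log^2|x|)$, and so among all functions of polynomial growth (see Buckdahn and Li \cite{BL}).

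For fully coupled systems, Li and Wei \cite{LW} proved existence under monotonicity conditions. Uniqueness results for monotone systems with $\sigma$ independent of $(y,z)$ are due to Wu and Yu \cite{WY} and to Li and Wei \cite{LW2}. The work closest to ours is that of Hu, Ji and Xue \cite{HJX}, who treat weakly coupled or monotone systems. For $\sigma$ independent of $(y,z)$, they prove uniqueness among solutions that are Lipschitz in $x$. For $\sigma$ independent of $z$, they prove that $W$ is the smallest such solution. For general $\sigma$, they prove $W\le\tilde W$ when the solution $\tilde W$ is Lipschitz in $(t,x)$, $D\tilde W$ is Lipschitz in $x$, and $L_3\|D\tilde W\|_\infty<1$. Here $L_3$ is the Lipschitz constant of $\sigma$ in $z$. In the last two cases they obtain equality if there is no control, or under further smoothness and boundedness assumptions.

These classes are much smaller than the class of \cite{BBP}, and we ask how far they can be enlarged. Let $a\ge1$ be nondecreasing and put
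\begin{equation}\label{test}
\rho(r)=(1+r)a(r),\qquad I_m(a)=\int_1^\infty\frac{dr}{r\,a(r)^m},\quad m=1,2.
\end{equation}
We consider all equations with Lipschitz coefficients which have a solution $W$ whose Lipschitz constant $L_W$ in $x$ satisfies $L_3L_W<1$. The competing solution $\tilde W$ need only be continuous. There are three cases.

In the first case $\sigma$ is independent of $y$ and $z$. The bound $|\tilde W|\le K\rho(|x|)$ gives uniqueness for all such equations if and only if $I_1(a)=\infty$. So the growth $|x|\log|x|$ is allowed, and $|x|(\log|x|)^{1+\epsilon}$ is not. In particular the theory of \cite{BBP} does not survive an arbitrarily weak coupling. For example, for any $\kappa>0$ and $0<\gamma\le1/2$, the coefficients
\[
\sigma=\sqrt{1+x^2},\qquad b=\kappa\,(z-(1+\gamma)y),\qquad g=\phi=0
\]
give a continuum of smooth solutions of growth $O(|x|^{1+\gamma})$.

In the second case $\sigma$ may depend on $y$ but not on $z$. The same bound gives uniqueness for all such equations if and only if $I_2(a)=\infty$. Dependence on $y$ thus lowers the critical growth to $|x|\sqrt{\log|x|}$.

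In the third case $\sigma$ may depend on $y$ and $z$. The test is again $I_2(a)=\infty$, but the bound becomes
\[
|\tilde W|\le K\rho\big((|x|-L_3|\tilde W|)^+\big).
\]
It limits how closely the graph may approach the cone $L_3|y|=|x|$. Our example for this case satisfies the smallness and the monotonicity assumptions of \cite{HJX} at the same time. Its second solution is classical and satisfies $L_3|D\tilde W|<1$ at every point.

The sufficiency part turns the minimality theorems of \cite{HJX} into uniqueness theorems and removes their regularity assumptions on $\tilde W$. It is proved by first reducing the growth of $\tilde W-W$ to a small multiple of $1+|x|$, and then doubling the variables. The first step uses the classical device of a divergent sum of short time steps (see \cite{Ta,Gr}). The second compares the two graphs horizontally and vertically on the same scale, which is close in spirit to the geometric approach of Barles, Biton and Ley \cite{BBL}. In the examples a front enters from infinity. For related questions on unbounded solutions, see Gladkov \cite{Gl} on filtration equations with convection, and Goritsky and Gargyants \cite{GG} on non-uniqueness for scalar conservation laws.

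Section 2 contains the assumptions and defines the growth classes. Uniqueness is proved in Section 3, and the three examples are constructed in Section 4. Auxiliary results are collected in the Appendix.

\section{The problem formulation}

Vectors and matrices carry the Euclidean norm, and $\jb{x}=(1+|x|^2)^{1/2}$. The set $U$ is a nonempty compact subset of a Euclidean space. The functions $b,\sigma,g$ are defined on $[0,T]\times\R^n\times\R\times\R^{1\times d}\times U$ and take values in $\R^n$, $\R^{n\times d}$ and $\R$, respectively. The letter $C$ stands for a constant whose value may vary.

\begin{assumption}\label{A1}
The functions $b,\sigma,g$ are continuous. There are $L_1,L_2>0$ and $L_3\ge0$ such that $\phi$ is $L_1$-Lipschitz and
\begin{gather*}
|\hat b|\le L_1|\hat x|+L_2(|\hat y|+|\hat z|),\qquad
|\hat\sigma|\le L_1|\hat x|+L_2|\hat y|+L_3|\hat z|,\\
|\hat g|\le L_1(|\hat x|+|\hat y|+|\hat z|),
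\end{gather*}
where a hat denotes the increment between two points with the same $(t,u)$.
\end{assumption}

When $\sigma$ is independent of $z$ we take $L_3=0$. The algebraic equation is solved by contraction, as in \cite[Lemma 3.13]{HJX}.

\begin{lemma}\label{alg}
Let Assumption \ref{A1} hold. For $L_3|p|<1$, the second equation in (\ref{ham}) has a unique solution $V$, which is continuous in $(t,x,v,p,u)$. For $\psi=b,\sigma,g$ write $\tilde\psi(t,x,v,p,u)=\psi(t,x,v,V,u)$. If $L_3\Lambda<1$, there is $C$ such that, for $|p|,|p'|\le\Lambda$,
\begin{gather*}
|\tilde\psi(t,x,v,p,u)|\le C(1+|x|+|v|),\\
|\tilde\psi(t,x,v,p,u)-\tilde\psi(t,x',v',p',u)|\le C\big(|x-x'|+|v-v'|+(1+|x|+|v|)|p-p'|\big).
\end{gather*}
\end{lemma}

\begin{proof}
The map $z\mapsto p^\intercal\sigma(t,x,v,z,u)$ is a contraction of ratio at most $L_3|p|$ and depends continuously on the parameters. This gives the first assertion. The estimates follow from
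\begin{gather*}
(1-L_3\Lambda)|V|\le\Lambda|\sigma(t,x,v,0,u)|,\\
(1-L_3\Lambda)|V-V'|\le|p-p'|\,|\tilde\sigma(t,x,v,p,u)|+\Lambda(L_1|x-x'|+L_2|v-v'|),
\end{gather*}
where $V'=V(t,x',v',p',u)$.
\end{proof}

\begin{definition}\label{visc}
A function $w\in C([0,T]\times\R^n)$ is a viscosity subsolution of (\ref{hjb}) if $w(T,\cdot)\le\phi$ and
\begin{equation}\label{sub}
\partial_t\varphi+\inf_{u\in U}H(t,x,w,D\varphi,D^2\varphi,u)\ge0\quad\text{at }(t,x)
\end{equation}
whenever $\varphi$ is smooth, $w-\varphi$ has a local maximum at $(t,x)\in(0,T)\times\R^n$, and $L_3|D\varphi(t,x)|<1$. Supersolutions are defined with $w(T,\cdot)\ge\phi$, local minima, and the reverse of (\ref{sub}). A viscosity solution has both properties.
\end{definition}

Nothing is required of steeper test functions. Our uniqueness theorem therefore applies whatever meaning is given to $H$ for $L_3|p|\ge1$. A $C^{1,2}$ function with $L_3|Dw|<1$ that satisfies (\ref{hjb}) pointwise is a viscosity solution.

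\begin{remark}\label{basic}
(i) Inequality (\ref{sub}) remains true if $t\in[0,T)$ and the maximum is only relative to times $t'\ge t$. To see this, make the maximum strict, add $\nu/(t'-t)$ to $\varphi$, and let $\nu\downarrow0$. The added term has a negative time derivative.

(ii) The map $w\mapsto-w$ exchanges subsolutions and supersolutions, provided we replace $\phi$ by $-\phi$, the coefficients by $(b,\sigma,-g)(t,x,-y,-z,u)$, and $\inf$ by $\sup$. All estimates in Section 3 are uniform in $u$, so the proofs there apply equally to this reflected equation.
\end{remark}

\begin{assumption}\label{A2}
Equation (\ref{hjb}) has a viscosity solution $W$ such that $|W(t,x)-W(t,x')|\le L_W|x-x'|$ for all $t,x,x'$, with $L_3L_W<1$.
\end{assumption}

The control problem enters only through the following result. It is contained in \cite[Remark 2.3, Lemma 3.3 and Theorem 3.11]{HJX}.

\begin{theorem}[Hu, Ji and Xue]\label{hjx}
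For given $n,d$ there is $c(L_1,T)>0$ with the following property. If Assumption \ref{A1} holds and $\max\{L_2,L_3\}\le c(L_1,T)$, then (\ref{fbsde}) has a unique square integrable solution for each control. The value function $W$ is deterministic and satisfies Assumption \ref{A2}.
\end{theorem}

We call such systems \emph{weakly coupled}. From now on $a:[0,\infty)\to[1,\infty)$ is an arbitrary nondecreasing function, and $\rho$ and $I_m(a)$ are given by (\ref{test}).

\begin{definition}
The class $\G(a,L_3)$ consists of the functions $w\in C([0,T]\times\R^n)$ for which there is a constant $K$ such that
\begin{equation}\label{class}
|w(t,x)|\le K\rho\big((|x|-L_3|w(t,x)|)^+\big)\quad\text{for all }(t,x).
\end{equation}
\end{definition}

\begin{remark}\label{cone}
(i) If $|w|\le C+k|x|$ with $L_3k<1$, then $(1-L_3k)|w|\le C+k(|x|-L_3|w|)^+$, so (\ref{class}) holds for every $a$. In particular $W$ belongs to every class $\G(a,L_3)$.

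(ii) Let $a(r)=\log^\vartheta(e+r)$ with $\vartheta\ge0$. Then $I_m(a)=\infty$ exactly when $\vartheta\le1/m$. For $L_3>0$, condition (\ref{class}) says that $|w|\le|x|/L_3-c|x|/\log^\vartheta(e+|x|)+C$ for some $c,C>0$.
\end{remark}

\section{The uniqueness of viscosity solutions}

Throughout this section, $m=1$ if $\sigma$ is independent of $(y,z)$, and $m=2$ otherwise.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $I_m(a)=\infty$. Then every viscosity subsolution in $\G(a,L_3)$ lies below $W$, and every viscosity supersolution in $\G(a,L_3)$ lies above $W$. Hence $W$ is the only viscosity solution of (\ref{hjb}) in $\G(a,L_3)$.
\end{theorem}

The proof rests on two propositions.

\subsection{A linear bound for subsolutions}

\begin{proposition}\label{lin}
Let Assumption \ref{A1} hold and $I_m(a)=\infty$. Let $\eta>0$ and $M,\Lambda\ge0$ with $L_3\Lambda<1$. There is $\delta>0$, depending only on $\eta,M,\Lambda$ and the coefficients, with the following property. Let $w\in\G(a,L_3)$ be a subsolution, let $t_1\in(0,T]$, and suppose $w(t_1,\cdot)\le\psi$, where $\psi$ is $\Lambda$-Lipschitz and $|\psi(0)|\le M$. Then
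\[
w(t,x)\le\psi(x)+\eta\jb{x}\qquad\text{for }(t_1-\delta)^+\le t\le t_1,\ x\in\R^n.
\]
\end{proposition}

\begin{proof}
Fix $x_0\in\R^n$ and set
\begin{gather*}
\tau=t_1-t,\qquad y_0=\psi(x_0),\qquad k_0=\max\{1,\Lambda/(1-L_3\Lambda)\},\\
\mu=\eta\jb{x_0}/(2k_0),\qquad r(x)=(\mu^2+|x-x_0|^2)^{1/2}.
\end{gather*}
A dot denotes $d/d\tau$. We proceed in three steps.

\textbf{Step 1.} We construct a barrier. Let $k,\epsilon$ be smooth functions of $\tau$ with $k_0\le k\le2k_0$ and $\epsilon>0$. Define $\xi(t,x)>0$ and $\varphi(t,x)$ by
\[
G=k\xi+\epsilon\xi^2,\qquad \xi+L_3G=r(x),\qquad\varphi=y_0+G.
\]
Put $G_\xi=k+2\epsilon\xi$, $J=1+L_3G_\xi$ and $f=k+\epsilon\xi\ge1$. Implicit differentiation gives
\begin{gather*}
\partial_t\varphi=-\frac{\dot k\xi+\dot\epsilon\xi^2}{J},\qquad D\varphi=\frac{G_\xi}{J}Dr,\\
D^2\varphi=\frac{2\epsilon}{J^3}DrDr^\intercal+\frac{G_\xi}{Jr}(I-DrDr^\intercal).
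\end{gather*}
Since $|Dr|\le1$, we have $L_3|D\varphi|\le1-1/J<1$.

In this step, constants depend only on $\eta,M,\Lambda$ and the coefficients. We have
\[
G_\xi\le2f,\qquad J\le Cf,\qquad J\xi\le2r,\qquad\epsilon\le f/\xi,\qquad r\le C\xi f.
\]
Moreover $1+|x_0|+|y_0|\le C\mu\le Cr$. Therefore
\[
N:=(|b|+|\sigma|+|g|)(t,x,\varphi,0,u)\le C(1+|x|+|\varphi|)\le C\xi f.
\]
Evaluate $V,\tilde b,\tilde\sigma,\tilde g$ at $(t,x,\varphi,D\varphi,u)$ and let $E=|Dr^\intercal\tilde\sigma|$. Then $|V|=G_\xi E/J$, so that
\[
E\le|\tilde\sigma|\le N+(1-1/J)E.
\]
It follows that
\[
E\le JN,\qquad|V|\le2fN,\qquad|\tilde\sigma|^2-E^2\le N^2+2NE\le3JN^2.
\]
Writing $H$ for $H(t,x,\varphi,D\varphi,D^2\varphi,u)$, we obtain
\begin{equation}\label{JH}
JH\le\frac{\epsilon E^2}{J^2}+\frac{G_\xi}{2r}(|\tilde\sigma|^2-E^2)+G_\xi|\tilde b|+J|\tilde g|
\le\frac{7fN^2}{\xi}+Cf^2N\le C\xi f^3.
\end{equation}
If $\sigma$ is independent of $(y,z)$, then $J=1$, $r=\xi$ and $|\tilde\sigma|\le C\xi$. Hence $|V|+|\tilde b|+|\tilde g|\le C\xi f$, and the first inequality in (\ref{JH}) gives $JH\le C\xi f^2$. As $k\le2k_0$, in both cases there is $C_0>0$ such that
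\[
JH\le C_0\xi\big(1+(\epsilon\xi)^{m+1}\big).
\]
Now choose $\delta=k_0/(2C_0)$ and $k=k_0+2C_0\tau$ for $0\le\tau\le\delta$. Then
\begin{equation}\label{strict}
\partial_t\varphi+\sup_{u\in U}H<0\qquad\text{wherever }\ \dot\epsilon/\epsilon\ge C_0(\epsilon\xi)^m.
\end{equation}

\textbf{Step 2.} We compare $w$ and $\varphi$ at $\tau=0$ and for large $\xi$. Since $G/r=f/(1+L_3f)>\Lambda$, we have
\begin{equation}\label{init}
w(t_1,x)\le y_0+\Lambda|x-x_0|<\varphi(t_1,x).
\end{equation}
Let $c_0=|x_0|+L_3|y_0|$ and $A=|y_0|+2K+1$, with $K$ from (\ref{class}). Suppose that $w\ge\varphi$ at a point where $\xi\ge1+c_0$. At this point
\[
|x|-L_3|w|\le|x_0|+r-L_3\varphi\le\xi+c_0,
\]
and hence $\epsilon\xi^2<G\le|y_0|+K\rho(\xi+c_0)\le A\xi a(2\xi)$. Consequently
\begin{equation}\label{side}
w<\varphi\qquad\text{wherever }\ \xi\ge1+c_0\ \text{ and }\ \epsilon\xi\ge Aa(2\xi).
\end{equation}

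\textbf{Step 3.} For $j\ge0$, let $l_j$ be the least integer $l\ge0$ with $Aa(2^{j+l+1})\le2^l$. By Lemma \ref{seq}, the $l_j$ are finite and nondecreasing, and $\sum_j2^{-ml_j}=\infty$. Put
\[
\Xi_j=2^{j+l_j},\qquad\lambda_j=C_02^{m(l_j+1)},\qquad\delta_j=\lambda_j^{-1}\log2.
\]
Take $j_0$ with $2^{j_0}\ge1+c_0+\mu$, and then $j_1$ with $\sum_{j=j_0}^{j_1}\delta_j\ge\delta$. Starting at $\tau=0$, run through consecutive stages $j=j_1,j_1-1,\dots,j_0$ of lengths $\delta_j$, and stop at $\tau=\min\{\delta,t_1\}$. During stage $j$ let $\dot\epsilon=\lambda_j\epsilon$, with $\epsilon$ increasing from $2^{-j}$ to $2^{1-j}$. Thus $\epsilon$, $\xi$ and $\varphi$ are continuous across the stages.

We claim that $w<\varphi$ on the compact set $D_j$ of points with $\tau$ in the closed stage $j$ and $\xi\le\Xi_j$. At the beginning of the stage this follows from (\ref{init}), or from the preceding stage, because $\Xi_j\le\Xi_{j+1}$. Where $\xi=\Xi_j$ it follows from (\ref{side}), because $\epsilon\Xi_j\ge2^{l_j}\ge Aa(2\Xi_j)$.

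If the claim fails, choose a point $(t,x)\in D_j$ with $w\ge\varphi$ and with $\tau$ least. At this point $\xi<\Xi_j$ and $w=\varphi$, and $w-\varphi$ has a local maximum relative to times $t'\ge t$. By Remark \ref{basic}(i), inequality (\ref{sub}) holds. But $C_0(\epsilon\xi)^m\le\lambda_j$ on $D_j$, so this contradicts (\ref{strict}). The claim is proved.

At $x=x_0$ we have $\xi\le\mu\le\Xi_j$ in every stage. Hence
\[
w(t,x_0)\le y_0+2k_0\mu+2^{1-j_0}\mu^2=\psi(x_0)+\eta\jb{x_0}+2^{1-j_0}\mu^2.
\]
Letting $j_0\to\infty$ gives the result.
\end{proof}

\subsection{The comparison with a Lipschitz solution}

\begin{proposition}\label{comp}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\eta>0$ satisfy $L_3(L_W+4\eta)<1$. Let $w$ be a subsolution and $0\le t_2<t_1\le T$. If $w(t_1,\cdot)\le W(t_1,\cdot)$ and $w-W\le\eta\jb{x}$ on $[t_2,t_1]\times\R^n$, then $w\le W$ on $[t_2,t_1]\times\R^n$.
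\end{proposition}

\begin{proof}
Suppose that $w>W$ at some point of $(t_2,t_1)\times\R^n$. Let $\Gamma=1+L_W^2$, and let $\lambda>0$ be a constant to be chosen. For $\epsilon>0$ and $t\in(t_2,t_1]$ set
\begin{gather*}
\omega(t,x)=\frac{\epsilon e^{-\lambda t}\jb{x}^2}{t-t_2},\qquad
P(t,x,x')=\omega+\frac{\Gamma|x-x'|^2}{\omega},\\
\Phi_\epsilon(t,x,x')=w(t,x)-W(t,x')-P(t,x,x').
\end{gather*}

\textbf{Step 1.} We choose $\epsilon$ so that the maximum of $\Phi_\epsilon$ is zero. Since $L_W|x-x'|\le P/2$, the inequality $\Phi_\epsilon\ge0$ implies
\begin{equation}\label{small}
0<\omega\le P\le2(w-W)(t,x)\le2\eta\jb{x}.
\end{equation}
In particular $t<t_1$, $\epsilon\jb{x}\le2\eta e^{\lambda T}(t-t_2)$ and $|x-x'|\le2\eta\jb{x}$. For small $\epsilon_0>0$, the set of $(\epsilon,t,x,x')$ with $\epsilon\ge\epsilon_0$ and $\Phi_\epsilon\ge0$ is therefore nonempty and compact. Take a point $(\epsilon,t_0,x_0,x_0')$ of this set with $\epsilon$ largest. Then $\Phi_\epsilon\le0$ everywhere, since otherwise $\epsilon$ could be increased. So $\Phi_\epsilon$ attains the maximum $0$ at $(t_0,x_0,x_0')$, and $t_2<t_0<t_1$.

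\textbf{Step 2.} All quantities are now evaluated at this point, and constants are independent of $\epsilon$ and $\lambda$. Put
\[
p=D_xP,\qquad q=-D_{x'}P=2\Gamma(x_0-x_0')/\omega,\qquad\vartheta=\Gamma|x_0-x_0'|^2/\omega^2.
\]
Maximality in $x'$ gives $|q|\le L_W$, hence $\vartheta\le1/4$. Thus
\begin{equation}\label{close}
|x_0-x_0'|\le\omega,\qquad0<w(t_0,x_0)-W(t_0,x_0')=P\le2\omega.
\end{equation}
Using (\ref{small}), we also have
\begin{equation}\label{first}
\partial_tP=(1-\vartheta)\partial_t\omega\le-\tfrac34\lambda\omega,\qquad
|p-q|=(1-\vartheta)|D\omega|\le\frac{2\omega}{\jb{x_0}}\le4\eta.
\end{equation}
The second derivative of $P$ in $(x,x')$ along $(h,h')$ is
\begin{equation}\label{second}
\begin{split}
D^2P[h,h']&=(1-\vartheta)\frac{2\omega|h|^2}{\jb{x_0}^2}+\frac{2\Gamma}{\omega}\Big|h-h'-\frac{D\omega\cdot h}{\omega}(x_0-x_0')\Big|^2\\
&\le C\Big(\frac{\omega|h|^2}{\jb{x_0}^2}+\frac{|h-h'|^2}{\omega}\Big).
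\end{split}
\end{equation}
For $\psi=b,\sigma,g$, let $\tilde\psi$ denote the value at $(t_0,x_0,w(t_0,x_0),p,u)$ and $\tilde\psi'$ the value at $(t_0,x_0',W(t_0,x_0'),q,u)$. Both $|p|$ and $|q|$ are at most $L_W+4\eta$, and $|w(t_0,x_0)|\le C\jb{x_0}$ by (\ref{small}) and (\ref{close}). Lemma \ref{alg} therefore yields
\begin{equation}\label{coef}
|\tilde\psi|\le C\jb{x_0},\qquad|\tilde\psi-\tilde\psi'|\le C\omega.
\end{equation}
The theorem on sums gives (see Subsection \ref{sums})
\begin{equation}\label{ishii}
0\le\partial_tP+\sup_{u\in U}\Big\{\frac12\sum_{i=1}^dD^2P[\tilde\sigma_i,\tilde\sigma_i']+(p-q)^\intercal\tilde b+q^\intercal(\tilde b-\tilde b')+\tilde g-\tilde g'\Big\},
\end{equation}
where the index $i$ denotes the $i$th column. By (\ref{first})--(\ref{coef}), the right side is at most $(C-\frac34\lambda)\omega$. This is a contradiction for large $\lambda$.
\end{proof}

\begin{remark}
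As observed in \cite[Remark 5.6]{HJX}, when $\sigma$ depends on $y$ the usual doubling of variables produces the term $|w-W|^2$ multiplied by a large penalization parameter. Here that term is $|w(t_0,x_0)-W(t_0,x_0')|^2/\omega$. It is of order $\omega$ because the maximum of $\Phi_\epsilon$ is exactly zero.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Let $w\in\G(a,L_3)$ be a subsolution and fix $\eta$ as in Proposition \ref{comp}. Suppose $w(t_1,\cdot)\le W(t_1,\cdot)$, as is true for $t_1=T$. We use Proposition \ref{lin} with the parameters $\eta/2$, $\Lambda=L_W$ and $M=\max_t|W(t,0)|$. Apply it to $w$ with $\psi=W(t_1,\cdot)$ and, by Remark \ref{basic}(ii), to $-W$ with $\psi=-W(t_1,\cdot)$. We obtain $w-W\le\eta\jb{x}$ for $(t_1-\delta)^+\le t\le t_1$, with $\delta$ independent of $t_1$. Proposition \ref{comp} gives $w\le W$ on this interval, and finitely many repetitions cover $[0,T]$. The assertion for supersolutions follows by reflection.
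\end{proof}

\section{The non-uniqueness of classical solutions}

We now show that the condition $I_m(a)=\infty$ cannot be weakened. In the examples $n=d=1$, there is no control, $\phi=0$, and $\tau=T-t$.

Suppose $I_m(a)<\infty$. Lemma \ref{reg} provides a smooth function $\alpha$ on $\R$, equal to $1$ on $(-\infty,0]$, such that
\begin{equation}\label{alpha}
1\le\alpha(s)\le a(e^s),\qquad0\le\gamma(s):=\frac{\alpha'(s)}{\alpha(s)}\le\frac1{2m},\qquad\int_0^\infty\frac{ds}{\alpha(s)^m}<\infty.
\end{equation}

\subsection{$\sigma$ independent of $y$ and $z$}

\begin{theorem}\label{ex1}
Let $I_1(a)<\infty$. There is a smooth odd function $\Psi$ with $1\le\Psi'\le3/2$ such that, for all $T>0$ and $\kappa>0$, equation (\ref{hjb}) with
\[
\sigma=\jb{x},\qquad b=\kappa(z-\Psi(y)),\qquad g=\phi=0
\]
has, besides $W=0$, a continuum of nonnegative solutions in $C^\infty([0,T]\times\R)\cap\G(a,0)$.
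\end{theorem}

\begin{proof}
Take $\alpha$ from (\ref{alpha}) with $m=1$. Define
\[
h(s)=\int_{-\infty}^se^r\alpha(r)\,dr,\qquad\Psi(h(s))=h'(s).
\]
Then $\Psi'(h)=h''/h'=1+\gamma\in[1,3/2]$, and $\Psi(y)=y$ for $0<y\le1$. We extend $\Psi$ as an odd function. Note that $h\le h'\le\frac32h$.

In the variable $s$ given by $x=\sinh s$, the function $\tilde W(t,x)=v(\tau,s)$ solves (\ref{hjb}) if and only if $v(0,\cdot)=0$ and
\begin{equation}\label{veq}
v_\tau=Q[v]:=\frac12(v_{ss}-v_s\tanh s)+\frac{\kappa(v_s-\Psi(v))v_s}{\cosh s}.
\end{equation}

\textbf{Step 1.} We find two barriers. The function $\overline v=h(s+2\tau)$ satisfies $\overline v_s=\Psi(\overline v)$. Hence
\[
Q[\overline v]\le\tfrac54h'(s+2\tau)<\overline v_\tau.
\]
For $\tau>0$ define $s_*(\tau)$ by
\[
\int_{s_*(\tau)}^\infty\frac{\cosh s}{h(s)}\,ds=\kappa\tau.
\]
The integral converges at $+\infty$, since the integrand is at most $3/(2\alpha)$ for $s\ge0$, and it diverges at $-\infty$. So $s_*$ is well defined and decreasing, and $s_*(0+)=\infty$.

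Put $\underline v=h(s)-h(s_*)$. Since $\Psi'\ge1$, we have $\underline v_s-\Psi(\underline v)\ge h(s_*)$. Also $h''>h'\tanh s$, and $h'/\cosh$ is increasing. Thus, for $s\ge s_*$,
\[
Q[\underline v]>\frac{\kappa h(s_*)h'(s_*)}{\cosh s_*}=\underline v_\tau.
\]

\textbf{Step 2.} We construct a solution between them. Let $k$ be a positive integer with $-k<s_*(T+1)$. Choose a smooth function $\zeta_k(\tau)\in[0,h(k)]$ which vanishes for $\tau\le0$ and equals $h(k)$ when $s_*(\tau)\le k$. By Lemma \ref{lsu}, equation (\ref{veq}) has a classical solution $v_k$ on $[-1,T+1]\times[-k,k]$ with
\[
v_k(-1,\cdot)=0,\qquad v_k(\cdot,-k)=0,\qquad v_k(\cdot,k)=\zeta_k.
\]
It satisfies a linear equation $v_\tau=\frac12v_{ss}+cv_s$ with $c$ bounded. By the maximum principle, $v_k\ge0$, and $v_k=0$ for $\tau\le0$.

The inequalities $\underline v<v_k<\overline v$ hold for small $\tau>0$, and they hold at $s=\pm k$ for all $\tau>0$. At a first point of contact with a barrier, the values and the first derivatives in $s$ would agree. The signs of the differences of the $\tau$-derivatives and of the second derivatives would then contradict Step 1. Here contact with $\underline v$ can occur only where $s\ge s_*$, because $v_k\ge0$. So the inequalities hold for all $\tau>0$.

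By Lemma \ref{lsu}, a subsequence of $v_k$ converges locally, with all derivatives, to a smooth solution $v$ on $(-1,T+1)\times\R$. It vanishes for $\tau\le0$ and satisfies
\[
(h(s)-h(s_*(\tau)))^+\le v(\tau,s)\le h(s+2\tau)\qquad\text{for }\tau>0.
\]
In particular $v(\tau,\cdot)\not\equiv0$ for every $\tau>0$. The solutions $v(\tau-\tau_0,s)$, with $0\le\tau_0<\min\{1,T\}$, are therefore distinct.

\textbf{Step 3.} If $|x|\ge1$, then $e^s\le3|x|$. From $h\le h'\le\frac32h$ and (\ref{alpha}),
\[
h(s+2T)\le Ch(s-\log3)\le Ce^sa(e^s/3)\le C\rho(|x|).
\]
So these solutions belong to $\G(a,0)$.
\end{proof}

\begin{remark}
For small $\kappa$ the system is weakly coupled, and its value function is $0$. Replacing $\kappa$ by $-\kappa$ and $\tilde W$ by $-\tilde W$ shows that minimality fails as well. Steps 1 and 2 also apply to $\alpha(s)=e^{\gamma s}$ with a constant $\gamma\in(0,1/2]$. Then $\Psi(y)=(1+\gamma)y$ and $0\le\tilde W\le C\jb{x}^{1+\gamma}$. This is the example with linear drift stated in the Introduction.
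\end{remark}

\subsection{$\sigma$ depends on $y$}

In this case the second solution is given by an explicit formula for its inverse.

\begin{theorem}\label{ex2}
Let $I_2(a)<\infty$, $T>0$ and $\epsilon>0$. There are continuous functions $b_1(t,z)$, $\sigma_1(t,x,y)$ and $g_1(t,x)$, which are $\epsilon$-Lipschitz in each of $x,y,z$ and satisfy $\inf\sigma_1>0$, with the following property. Equation (\ref{hjb}) with these coefficients and $\phi=0$ has a solution $w\in C^{1,2}([0,T]\times\R)$ such that
\begin{description}
\item[(i)] $0\le w\le\rho(|x|)$ and $w_x\ge0$ everywhere, and $w\le1$ for $x\le0$;
\item[(ii)] $A(t)=\lim_{x\to+\infty}w(t,x)/x$ exists for $t<T$, and $A(t)\to\infty$ as $t\uparrow T$.
\end{description}
For small $\epsilon$ the system is weakly coupled, and $w\in\G(a,0)$ is not its value function.
\end{theorem}

\begin{proof}
Take $\alpha$ from (\ref{alpha}) with $m=2$, and let $\kappa\in(0,1]$ be small. For $0<\tau\le T$ define $R$, $A$ and $\lambda$ by
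\[
\int_{\log R}^\infty\frac{ds}{\alpha(s)^2}=\frac{\kappa^2\tau}2,\qquad A=\alpha(\log R),\qquad\lambda=\frac{\kappa^2A^2}2,
\]
and write $\gamma$ for $\gamma(\log R)$. Both $R$ and $A$ tend to infinity as $\tau\downarrow0$. Also $\min_\tau R\to\infty$ as $\kappa\downarrow0$, so we may assume that $R$ is large. Then
\[
\dot R=-\lambda R,\qquad\dot A=-\gamma\lambda A,\qquad1\le A\le R^{1/4}.
\]

\textbf{Step 1.} We define $w$. For $y\in\R$ put
\begin{gather*}
S=(R^2+y^2/A^2)^{1/2},\qquad\sigma_0=\kappa(y^2+A^2S)^{1/2},\\
q=\frac{y^2}{y^2+A^2S}=\frac{S^2-R^2}{S^2-R^2+S}.
\end{gather*}
The function $X=S+\log y$ is an increasing bijection from $(0,\infty)$ onto $\R$. Let $y=w(t,x)$ be its inverse.

Clearly $w\le e^{x-R}$, and $w/x\to A$ as $x\to+\infty$. If $w\ge1$, then $x\ge S\ge\max\{R,w/A\}$, so $w\le Ax\le a(R)x\le\rho(x)$. This proves (i) and (ii), with $w(T,\cdot)=0$.

\textbf{Step 2.} We find the equation satisfied by $w$. Differentiating $X$ gives
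\[
X_y=\frac1{(1-q)y},\qquad X_{yy}=\frac{R^2}{A^2S^3}-\frac1{y^2},\qquad
-X_\tau=\lambda\Big[\frac{R^2}S-\gamma\Big(S-\frac{R^2}S\Big)\Big].
\]
At $y=w$ we have $w_x=(1-q)w$, $w_\tau=-X_\tau w_x$ and $w_{xx}=-X_{yy}w_x^3$. Put $\zeta=\sigma_0w_x=\kappa A^2S\sqrt q$. Since $\frac12\zeta^2X_{yy}=\lambda[qR^2/S-(1-q)S]$, we get
\begin{equation}\label{weq}
w_\tau=\tfrac12\sigma_0^2w_{xx}+\beta w_x,
\end{equation}
where
\[
\beta=-X_\tau+\tfrac12\zeta^2X_{yy}=\lambda\Big[q\Big(S+\frac{R^2}S\Big)-(1+\gamma)\Big(S-\frac{R^2}S\Big)\Big].
\]

\textbf{Step 3.} We show that $\beta$ is a uniformly Lipschitz function of $\zeta$. For fixed $\tau$, regard $q,\zeta,\beta$ as functions of $S\in[R,\infty)$. All three vanish at $S=R$. We have
\[
q_S=\frac{S^2+R^2}{(S^2-R^2+S)^2}\ge(1-q)^2,\qquad
E:=q+\tfrac12Sq_S\ge q+\tfrac12(1-q)^2\ge\tfrac12.
\]
For $S>R$ it follows that
\[
\zeta_S=\frac{\kappa A^2E}{\sqrt q},\qquad
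|\beta_S|\le\lambda(2Sq_S+3)\le10\lambda E=5\kappa\sqrt q\,\zeta_S.
\]
As $\zeta$ increases from $0$ to $\infty$, the relation $b_1(t,\pm\zeta)=\beta$ defines a continuous function on $[0,T)\times\R$. Using $\sqrt q\le\min\{1,\zeta/(\kappa R)\}$, we obtain
\[
b_1(t,0)=0,\qquad|\partial_zb_1(t,z)|\le5\min\{\kappa,|z|/R\}.
\]
So $b_1$ is $5\kappa$-Lipschitz in $z$, and it extends continuously by $b_1(T,\cdot)=0$.

\textbf{Step 4.} The coefficient $\sigma_0$ blows up as $\tau\downarrow0$. We modify it in the region where $w$ is exponentially small. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Set
\[
\sigma_1(t,x,y)=\chi(x/R)\sigma_0+(1-\chi(x/R))\kappa\jb{y},\qquad\sigma_1(T,x,y)=\kappa\jb{y}.
\]
This function is continuous. From $1\le A^2S\le A^2R+A|y|$ we get
\[
0\le\sigma_0-\kappa\jb{y}\le\kappa A\sqrt R\le\kappa R^{3/4}.
\]
Also $|\partial_y\sigma_0|\le\frac32\kappa$. Hence $\sigma_1\ge\kappa$ and $|\partial_x\sigma_1|+|\partial_y\sigma_1|\le C\kappa$. Here and below $C$ is an absolute constant. With $\sigma_0,\sigma_1$ evaluated at $y=w(t,x)$, define
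\[
g_1(t,x)=\tfrac12(\sigma_0^2-\sigma_1^2)w_{xx}+\big(b_1(t,\sigma_0w_x)-b_1(t,\sigma_1w_x)\big)w_x.
\]
Then (\ref{weq}) becomes
\[
\partial_tw+\tfrac12\sigma_1^2w_{xx}+b_1(t,\sigma_1w_x)w_x+g_1=0,
\]
which is (\ref{hjb}) for $t<T$.

The function $g_1$ is smooth in $x$ and vanishes for $x\ge R/2$. For $x\le R/2$ we have $w\le e^{-R/2}\le1$. On $0\le y\le1$, the first two $y$-derivatives of $A^2S$ are $y/S$ and $R^2/S^3$, which are at most $1$. So $|q_y|+|q_{yy}|\le C$ there. Differentiating $w_x=(1-q)w$ twice gives
\[
|w_x|+|w_{xx}|+|w_{xxx}|\le Cw\qquad\text{for }x\le R/2.
\]
In the same region $\sigma_0,\sigma_1\le CR$, and their total $x$-derivatives are bounded by $C$. Together with (\ref{weq}), this yields
\[
|g_1|+|\partial_xg_1|+|\partial_tw|\le CR^2e^{-R/2}\qquad\text{for }x\le R/2.
\]
Since $R\to\infty$ as $t\uparrow T$, we conclude that $w\in C^{1,2}([0,T]\times\R)$ and that $g_1$ extends continuously by $g_1(T,\cdot)=0$. Since $\min_\tau R\to\infty$ as $\kappa\downarrow0$, all the Lipschitz constants are at most $\epsilon$ for small $\kappa$.

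Finally, the value function of a weakly coupled system is Lipschitz in $x$ uniformly in $t$. By (ii), $w$ is not.
\end{proof}

\subsection{$\sigma$ depends on $y$ and $z$}

The third example is the image of the second under a linear map of the $(x,y)$-plane, which sends the vertical direction to a line of slope $-1/L_3$. We let the map depend on time in order to obtain the monotonicity conditions.

\begin{theorem}\label{ex3}
Let $I_2(a)<\infty$, $T>0$ and $0<\ell\le\min\{1/2,c(2,T)\}$. There are coefficients $b,\sigma,g$ which, with $\phi=0$, satisfy Assumption \ref{A1} with $L_1=2$ and $L_2=L_3=\ell$, as well as the monotonicity condition
\begin{equation}\label{mon}
-\hat g\hat x+\hat b\hat y+\hat\sigma\hat z\le-\tfrac12\ell^2(\hat x^2+\hat y^2+\hat z^2),
\end{equation}
and for which the following holds. Equation (\ref{hjb}) has a solution $\tilde W\in C^{1,2}([0,T]\times\R)\cap\G(a,\ell)$ with $\ell|D\tilde W|<1$ everywhere, and $\tilde W$ is strictly smaller than the value function $W$ at some point.
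\end{theorem}

\begin{proof}
Take $b_1,\sigma_1,g_1,w$ from Theorem \ref{ex2} with a small $\epsilon\le1$, and let $\theta=\ell(T-t)$.

\textbf{Step 1.} We define the coefficients. Relate $(x,y)$ and $(\xi,\eta)$ by
\begin{equation}\label{map}
x=\xi\cosh\theta+\ell e^{-\theta}\eta,\qquad y=\ell^{-1}\xi\sinh\theta-e^{-\theta}\eta.
\end{equation}
Equivalently, $\xi=e^{-\theta}(x+\ell y)$ and $\eta=\ell^{-1}x\sinh\theta-y\cosh\theta$. Given $(t,x,y,z)$, put
\begin{gather*}
\sigma_1=\sigma_1(t,\xi,\eta),\qquad\zeta=e^\theta(\ell^{-1}\sigma_1\sinh\theta-z),\\
b_1=b_1(t,\zeta),\qquad g_1=g_1(t,\xi),
\end{gather*}
and define
\begin{align*}
b&=-\ell^2y+b_1\cosh\theta-\ell e^{-\theta}g_1,\\
\sigma&=-\ell z+e^\theta\sigma_1,\\
g&=x-\ell^{-1}b_1\sinh\theta-e^{-\theta}g_1.
\end{align*}
These functions are continuous. They differ from $(-\ell^2y,-\ell z,x)$ by functions with Lipschitz constants at most $C(\ell,T)\epsilon$, and $\sigma+\ell z$ does not depend on $z$. For small $\epsilon$, Assumption \ref{A1} holds with the stated constants, and so does (\ref{mon}).

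\textbf{Step 2.} We define the solution. Let $X(t,\xi)$ and $Y(t,\xi)$ be given by (\ref{map}) with $\eta=w(t,\xi)$. Since $X_\xi\ge1$, the relation $\tilde W(t,X)=Y$ defines a function $\tilde W\in C^{1,2}([0,T]\times\R)$. It vanishes at $t=T$, and
\[
\ell D\tilde W=\frac{\sinh\theta-\ell e^{-\theta}w_\xi}{\cosh\theta+\ell e^{-\theta}w_\xi}\in(-1,1).
\]
Evaluate the coefficients at $(t,X,Y,z)$ with $z=\sigma_1Y_\xi$. Then $\zeta=\sigma_1w_\xi$ and $\sigma=\sigma_1X_\xi$. Thus $z=D\tilde W\,\sigma$, so $z$ is the solution $V$ of the algebraic equation.

Let $\mathcal L=\partial_t+\frac12\sigma_1^2\partial_{\xi\xi}+b_1\partial_\xi$. Then $\mathcal L\xi=b_1$ and $\mathcal Lw=-g_1$. For fixed $(\xi,\eta)$, formula (\ref{map}) gives $\partial_tx=-\ell^2y$ and $\partial_ty=-x$. Hence $\mathcal LX=b$ and $\mathcal LY=-g$. Applying $\mathcal L$ to $\tilde W(t,X)=Y$, we find
\[
\partial_t\tilde W+\tfrac12\sigma^2D^2\tilde W+bD\tilde W=-g.
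\]
So $\tilde W$ solves (\ref{hjb}).

\textbf{Step 3.} We check the growth. If $\xi\ge0$ and $Y\le0$, then
\[
|X|-\ell|Y|=e^\theta\xi\ge\xi,\qquad|Y|\le w\le\rho(\xi).
\]
If $\xi\ge0$ and $Y>0$, then $\ell Y\le X\tanh\theta$. If $\xi<0$, then $w\le1$, so $\ell|Y|\le|X|\tanh\theta+2\ell$. In the last two cases we use the computation in Remark \ref{cone}(i) with $k=\ell^{-1}\tanh(\ell T)$. It follows that $\tilde W\in\G(a,\ell)$.

Finally, by Theorem \ref{ex2}(ii),
\[
\lim_{x\to+\infty}\frac{\ell\tilde W(t,x)}x=\frac{\sinh\theta-\ell e^{-\theta}A(t)}{\cosh\theta+\ell e^{-\theta}A(t)}\longrightarrow-1\qquad\text{as }t\uparrow T.
\]
Theorem \ref{hjx} gives $\ell L_W<1$. So $\tilde W(t,x)<W(t,x)$ if $t<T$ is close to $T$ and $x$ is then taken large.
\end{proof}

\begin{remark}
Inequality (\ref{mon}) with $\phi=0$ is \cite[Assumption 3.18]{HJX} with $G=1$, $\beta_1=\beta_2=\ell^2/2$ and $\mu_1=0$. By Theorem \ref{main}, the only hypothesis on the solution $\tilde W$ that is needed in \cite[Theorems 4.4 and 4.9]{HJX} is $L_3\|D\tilde W\|_\infty<1$. Theorem \ref{ex3} shows that the pointwise inequality $L_3|D\tilde W|<1$ alone is not enough.
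\end{remark}

We can now state the complete answer.

\begin{corollary}
Fix $T>0$, $n$, $d$, $U$ and $L_3\ge0$.
\begin{description}
\item[(i)] Every equation satisfying Assumptions \ref{A1} and \ref{A2} with $\sigma$ independent of $(y,z)$ has exactly one viscosity solution in $\G(a,0)$ if and only if $I_1(a)=\infty$.
\item[(ii)] Every equation satisfying Assumptions \ref{A1} and \ref{A2} with the given $L_3$ has exactly one viscosity solution in $\G(a,L_3)$ if and only if $I_2(a)=\infty$.
\end{description}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{main}, whose proof with $m=2$ applies to every $\sigma$. Necessity follows from Theorems \ref{ex1}, \ref{ex2} and \ref{ex3}. In higher dimensions, let the data depend only on $t,x_1,y,z_1$, and set the other entries of $b$ and $\sigma$ equal to zero. To pass from a small $\ell$ to any $L_3>0$, let $k=\ell/L_3$ and use the coefficients $(b,\sigma,kg)(t,x,y/k,z/k)$. This multiplies the solutions by $k$, preserves Assumption \ref{A2}, and maps $\G(a,\ell)$ onto $\G(a,L_3)$.
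\end{proof}

\begin{remark}
The tests concern families of equations. A particular equation, such as a decoupled one, may have a larger uniqueness class. The coefficients in Theorems \ref{ex2} and \ref{ex3} depend on $t$, as allowed in \cite{HJX}. We do not know whether $I_2(a)=\infty$ remains necessary for autonomous coefficients.
\end{remark}

\section{Appendix}

\subsection{Two lemmas on growth functions}

\begin{lemma}\label{seq}
Let $m\in\{1,2\}$, $I_m(a)=\infty$ and $A\ge1$. For $j\ge0$, let $l_j$ be the least integer $l\ge0$ with $Aa(2^{j+l+1})\le2^l$. Then the $l_j$ are finite and nondecreasing, and $\sum_j2^{-ml_j}=\infty$.
\end{lemma}

\begin{proof}
Set $l_j=\infty$ if there is no such $l$. The sequence is nondecreasing because $a$ is. Put $a_i=Aa(2^{i+1})$ and $N_l=\#\{i\ge0:a_i\le2^l\}$. The integral test gives $\sum_ia_i^{-m}=\infty$. If $j+l<N_l$, then $l_j\le l$. Hence
\begin{align*}
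2\sum_j2^{-ml_j}&\ge\sum_l2^{-ml}\,\#\{j:l_j\le l\}\ge\sum_l2^{-ml}(N_l-l)\\
&\ge\sum_i(2a_i)^{-m}-\sum_ll2^{-ml}=\infty.
\end{align*}
So infinitely many $l_j$ are finite, and by monotonicity all of them are.
\end{proof}

\begin{lemma}\label{reg}
If $I_m(a)<\infty$, there is a smooth function $\alpha$, equal to $1$ on $(-\infty,0]$, which satisfies (\ref{alpha}).
\end{lemma}

\begin{proof}
Let $\nu_0(s)=1$ for $s\le0$ and $\nu_0(s)=a(e^s)^{-m}$ for $s>0$. This function is nonincreasing and integrable at $+\infty$. Let $\nu_1$ be its convolution with a smooth probability density supported in $[0,1]$, and let
\[
\nu_2(s)=\frac12\int_0^\infty e^{-r/2}\nu_1(s-r)\,dr.
\]
Then $\nu_0\le\nu_1\le\nu_2\le1$, the function $\nu_2$ is smooth, and $\int_0^\infty\nu_2\le3+\int_0^\infty\nu_0$. Moreover $\nu_2'=\frac12(\nu_1-\nu_2)\in[-\frac12\nu_2,0]$. Take $\alpha=\nu_2^{-1/m}$.
\end{proof}

\subsection{Classical solutions on bounded intervals}

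The following statement is a special case of \cite[Chapter V, Theorems 1.1, 3.1 and 6.1]{LSU}, combined with the interior Schauder estimates of Chapter IV there.

\begin{lemma}\label{lsu}
Let $F(s,v,p)$ be smooth, with $F(s,v,0)=0$ and $|F|\le C(1+p^2)$ for $(s,v)$ in bounded sets. Consider the equation $v_\tau=\frac12v_{ss}+F(s,v,v_s)$ on a bounded rectangle.

(i) For zero initial value and smooth Dirichlet data vanishing near the initial time, there is a solution of class $C^{1,2}$ on the closed rectangle.

(ii) Classical solutions with $|v|\le M$ are smooth in the interior. On each compact subset of the interior, each of their derivatives has a bound independent of the solution.
\end{lemma}

\subsection{The proof of (\ref{ishii})}\label{sums}

We use the following form of \cite[Theorem 3.2]{CIL}. Let $w,W$ be continuous, let $\Theta$ be $C^2$, and let $w(\zeta)-W(\zeta')-\Theta(\zeta,\zeta')$ have an interior local maximum. For each $\nu>0$ there are symmetric matrices $\mathbf X,\mathbf Y$ such that, at the maximum point, $(D_\zeta\Theta,\mathbf X)$ lies in the closed superjet of $w$, $(-D_{\zeta'}\Theta,\mathbf Y)$ lies in the closed subjet of $W$, and
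\begin{equation}\label{mat}
\begin{pmatrix}\mathbf X&0\\0&-\mathbf Y\end{pmatrix}\le D^2\Theta+\nu(D^2\Theta)^2.
\end{equation}

Take $\zeta=(t,x)$, $\zeta'=(t',x')$ and $\Theta=P_1+k|t-t'|^2$, where
\[
P_1=P+|t-t_0|^4+|x-x_0|^4+|x'-x_0'|^4.
\]
The maximum of $w(t,x)-W(t,x')-P_1$ at $(t_0,x_0,x_0')$ is strict. So the maximum points of $w(\zeta)-W(\zeta')-\Theta$ on a small compact neighborhood of $(t_0,x_0,t_0,x_0')$ converge to this point as $k\to\infty$. At these points apply the theorem with $\nu\|D^2\Theta\|^2\le1/k$. Let $X$ and $Y$ be the spatial blocks of $\mathbf X$ and $\mathbf Y$.

The spatial gradients converge to $p$ and $q$. For large $k$ they therefore lie in the open set on which $H$ is defined and continuous, and the viscosity inequalities hold for the closed jets. Subtracting them cancels the term $2k(t-t')$ and gives
\[
0\le\partial_tP_1+\sup_{u\in U}\big\{H(t,x,w(t,x),D_xP_1,X,u)-H(t',x',W(t',x'),-D_{x'}P_1,Y,u)\big\}.
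\]
Testing (\ref{mat}) on vectors with zero time components gives
\[
h^\intercal Xh-h'^\intercal Yh'\le D^2P_1[h,h']+k^{-1}(|h|^2+|h'|^2).
\]
Apply this to the corresponding columns of the two diffusion matrices and let $k\to\infty$. By Lemma \ref{alg} and the compactness of $U$, the coefficients converge uniformly in $u$. The limit is (\ref{ishii}). $\blacksquare$

\end{document}
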